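# A SHORT PROOF OF THE LEAST ELEMENT THEOREM FOR VERTICAL BLOCK HIDDEN $Z$-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohan and Neogy proved that a vertical block matrix is hidden $Z$ exactly when, in the ordering induced by one simplicial cone, every nonempty feasible region of its complementarity problem has a least element that solves the problem. We give a short proof that needs neither $K$-matrices nor an existence theorem for least elements.

**Key words.** generalized linear complementarity problem, vertical block hidden $Z$-matrices, VLCP, least element

**AMS subject classification.** 90C33

**1. Introduction.** The linear complementarity problem with data $M\in R^{k\times k}$ and $q\in R^k$ asks for a vector $z\ge 0$ such that $w=q+Mz\ge 0$ and $w^tz=0$; see Cottle, Pang, and Stone [3]. Cottle and Dantzig [1] extended it to matrices $M\in R^{m\times k}$ whose rows are divided into $k$ nonempty blocks, with index sets $J_1,\ldots,J_k$. Their problem, written VLCP$(q,M)$, asks for $z\in R^k$ and $w\in R^m$ satisfying

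$$w=q+Mz,\qquad w\ge 0,\qquad z\ge 0, \tag{1.1}$$

$$z_i\prod_{l\in J_i}w_l=0,\qquad i=1,\ldots,k. \tag{1.2}$$

Mangasarian [6] used duality to show that, for the square matrices now called hidden $Z$, a feasible complementarity problem can be solved by one linear program. Cottle and Pang [2] and Pang [8] explained this through least elements, which had been studied for polyhedral sets by Cottle and Veinott [4]. Mohan and Neogy [7] carried the theory over to vertical block matrices. Their main result [7, Theorems 3.1 and 3.2] says that $M$ is vertical block hidden $Z$ if and only if there is a simplicial cone in whose ordering every nonempty feasible region has a least element solving the VLCP.

Their proof of the least element property begins by extracting a $K$-matrix (a $Z$-matrix with positive principal minors) from the matrices $X$ and $Y$ in the definition of the class. For this step they refer to the proof of [3, Theorem 3.11.17]. The $K$-matrix shows that $X$ is nonsingular, which allows a change of variables. The transformed feasible region is then shown to be closed under componentwise minima and, since a $K$-matrix has a nonnegative inverse, bounded below. An existence theorem for such sets supplies the least element, and a perturbation gives complementarity. The later treatment by Klaus [5, Lemma 3.11 and Proposition 4.1] is concise, but it also obtains nonsingularity from feasible bases and $K$-matrices, and it obtains complementarity from linear programming duality.

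We stay in the original variables and minimize a positively weighted sum of the slacks. The minimizer satisfies one implication, (3.1) below. Nonsingularity, the least element property, and complementarity follow from it by three substitutions. The only theorem used in this direction is that a continuous function attains its minimum on a nonempty compact set. The converse uses Farkas' lemma.

Several ingredients are old. The objective function is Mangasarian's [6], with the weights made positive. Testing an inequality with a positive part is the usual device for proving weak maximum principles, and here it is a form of the componentwise minimum argument of [4] and [7]. The perturbation that gives complementarity and the test problems used in the converse come from [7]. What we contribute is the derivation of all three conclusions from (3.1), which removes the $K$-matrix, the transformed region, the lower bound, and the existence theorem. The results of [7] on hidden $K$-matrices are not treated here.

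Section 2 fixes the notation. Section 3 proves the least element theorem and its converse.

**2. Definitions and notation.** Vector inequalities are componentwise. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector in $R^k$, and $d^+$ for the vector with coordinates $\max(d_i,0)$. The cone generated by the columns of a matrix $B$ is $\mathrm{Pos}(B)$. It is *simplicial* if $B$ is square and nonsingular. A point $\bar z$ of a set $F$ is the *least element* of $F$ with respect to a simplicial cone $C$ if $z-\bar z\in C$ for all $z\in F$.

Throughout, $M\in R^{m\times k}$ is a vertical block matrix with blocks $J_1,\ldots,J_k$. Its *feasible region* for $q\in R^m$ is

$$\mathrm{FEA}(q,M)=\{z\in R^k: z\ge 0,\ q+Mz\ge 0\}.$$

This set is nonempty exactly when $q\in\mathrm{Pos}(I,-M)$.

DEFINITION 2.1. *A square matrix is a* $Z$-matrix *if its off-diagonal entries are nonpositive. A matrix $Y\in R^{m\times k}$ with blocks $J_1,\ldots,J_k$ is a* vertical block $Z$-matrix *if $y_{lj}\le 0$ whenever $l\notin J_j$.*

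Equivalently, every square submatrix of $Y$ whose $i$th row is taken from the $i$th block, for each $i$, is a $Z$-matrix.

DEFINITION 2.2 (see [7]). *$M$ is a* vertical block hidden $Z$-matrix *if there is a $Z$-matrix $X\in R^{k\times k}$ such that $Y=MX$ is a vertical block $Z$-matrix and $r^tX+s^tY>0$ for some nonnegative $r\in R^k$ and $s\in R^m$.*

It is convenient to treat the constraints $z\ge0$ and $w\ge0$ together. For a given $q$, put

$$N=\begin{bmatrix}I\\ M\end{bmatrix},\qquad \sigma(z)=\begin{bmatrix}z\\ q+Mz\end{bmatrix},\qquad L_i=\{i\}\cup\{k+l: l\in J_i\}.$$

The sets $L_1,\ldots,L_k$ partition the rows of $N$, and $\sigma(z)-\sigma(z')=N(z-z')$. A vector $z$ is feasible when $\sigma(z)\ge0$. It solves VLCP$(q,M)$ when, in addition, $\sigma(z)$ has a zero coordinate in every $L_i$.

Stacking $X$ over $Y$ and $r$ over $s$, we can restate Definition 2.2 as follows: for some $X\in R^{k\times k}$, the matrix $A=NX$ satisfies

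$$a_{lj}\le 0\quad\text{whenever } l\notin L_j, \tag{2.1}$$

$$\lambda^tA>0\quad\text{for some }\lambda\ge 0. \tag{2.2}$$

**3. Least element property.** We first prove the implication from which the theorem is read off.

LEMMA 3.1. *Suppose that $A=NX$ satisfies* (2.1) *and* (2.2) *and that $\mathrm{FEA}(q,M)$ is nonempty. Then there is a feasible $\bar z$ such that, for every $d\in R^k$,*

$$Ad\le\sigma(\bar z)\quad\Longrightarrow\quad d\le 0. \tag{3.1}$$

*Proof.* The inequality $\lambda^tA>0$ survives a small increase in every coordinate of $\lambda$, so we may assume $\lambda>0$. Let $f(z)=\lambda^t\sigma(z)$. Every feasible $z$ satisfies $0\le\lambda_iz_i\le f(z)$ for $i=1,\ldots,k$. Hence the sublevel sets of $f$ in $\mathrm{FEA}(q,M)$ are compact, and $f$ has a minimizer $\bar z$ in $\mathrm{FEA}(q,M)$.

Suppose $Ad\le\sigma(\bar z)$, and consider a row $l\in L_i$. By (2.1), $(Au)_l\le0$ for every $u\ge0$ with $u_i=0$. If $d_i\ge0$, we take $u=d^+-d$ and get $(Ad^+)_l\le(Ad)_l\le\sigma_l(\bar z)$. If $d_i<0$, we take $u=d^+$ and get $(Ad^+)_l\le0\le\sigma_l(\bar z)$. Therefore

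$$\sigma(\bar z-Xd^+)=\sigma(\bar z)-Ad^+\ge0.$$

So $\bar z-Xd^+$ is feasible, and the value of $f$ there is $f(\bar z)-(\lambda^tA)d^+$. Since $\lambda^tA>0$ and $\bar z$ is a minimizer, $d^+=0$. □

THEOREM 3.1. *Let $M$ be a vertical block hidden $Z$-matrix, and let $X$ be any matrix as in Definition* 2.2. *Then $X$ is nonsingular. For every $q\in\mathrm{Pos}(I,-M)$, the set $\mathrm{FEA}(q,M)$ has a least element with respect to the simplicial cone $\mathrm{Pos}(X)$, and this element solves* VLCP$(q,M)$.

*Proof.* Fix $q\in\mathrm{Pos}(I,-M)$; there is at least one such vector, namely $q=0$. Let $A=NX$, and take $\bar z$ from Lemma 3.1.

If $Xd=0$, then $A(\pm d)=0\le\sigma(\bar z)$, and (3.1) gives $d=0$. Thus $X$ is nonsingular.

If $z$ is feasible, put $d=X^{-1}(\bar z-z)$. Then $Ad=\sigma(\bar z)-\sigma(z)\le\sigma(\bar z)$, and (3.1) gives $d\le0$. Thus $z-\bar z=X(-d)\in\mathrm{Pos}(X)$, so $\bar z$ is the least element.

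If $\sigma(\bar z)$ were positive throughout some $L_i$, then by (2.1) the vector $d=\epsilon e_i$ would satisfy $Ad\le\sigma(\bar z)$ for small $\epsilon>0$, contrary to (3.1). Thus $\bar z$ solves VLCP$(q,M)$. □

For the converse we use Farkas' lemma [9, section 7.3]: if $c^tz\ge0$ for every $z$ with $Nz\ge0$, then $c^t=\lambda^tN$ for some $\lambda\ge0$. The construction is that of [7], carried out without a change of basis.

THEOREM 3.2. *Let $M$ be a vertical block matrix and let $B\in R^{k\times k}$ be nonsingular. Suppose that every nonempty $\mathrm{FEA}(q,M)$ has a least element with respect to $\mathrm{Pos}(B)$ and that this element solves* VLCP$(q,M)$. *Then $M$ is a vertical block hidden $Z$-matrix.*

*Proof.* Let $c^t=e^tB^{-1}$. Then $c^tx>0$ for every nonzero $x\in\mathrm{Pos}(B)$, so the least element of a feasible region is the unique minimizer of $c^tz$ on that region.

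Fix $j$, and choose $q$ so that $q+Me_j$ equals $1$ on $J_j$ and $0$ elsewhere. Then $\sigma(e_j)$ equals $1$ on $L_j$ and $0$ elsewhere, so $e_j$ is feasible but is not a solution. It therefore differs from the least element $z^j$, and $x^j=e_j-z^j$ satisfies

$$c^tx^j>0,\qquad Nx^j=\sigma(e_j)-\sigma(z^j)\le\sigma(e_j).$$

Let $X$ have columns $x^1,\ldots,x^k$. Then $c^tX>0$, and $A=NX$ satisfies (2.1).

Finally, $c^tz$ attains a minimum on the cone $\mathrm{FEA}(0,M)=\{z:Nz\ge0\}$, so it is nonnegative there. Farkas' lemma gives $\lambda\ge0$ with $c^t=\lambda^tN$. Hence $\lambda^tA=c^tX>0$, which is (2.2). □

*Remark* 3.1. Theorem 3.1 also gives the linear programming formulation in [7, Remark 3.1]. If $c^tX>0$, as holds for $c=r+M^ts$, then the least element of a nonempty $\mathrm{FEA}(q,M)$ is the unique minimizer of $c^tz$ on that set.

*Remark* 3.2. The proof of Theorem 3.2 works under a formally weaker hypothesis. It is enough to have one vector $c$ such that, for every $q\in\mathrm{Pos}(I,-M)$, the function $c^tz$ attains its minimum on $\mathrm{FEA}(q,M)$ and every minimizer solves VLCP$(q,M)$; one takes $z^j$ to be any minimizer. By Remark 3.1, this property also characterizes the vertical block hidden $Z$-matrices. A related characterization in terms of the dual program is given in [5, Theorem 3.12].
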